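# A Sharp Threshold for Typical Sets of Correlated Gaussian Designs with Application to Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The typical set used in the minimum description length (MDL) analysis of lasso is studied. It consists of the $n\times p$ Gaussian designs whose squared column norms all lie within a factor $1\pm\epsilon$ of their means. We ask whether correlation among the features can make this set much less probable than independence does. The answer changes at $\log p\approx nC_\epsilon$, where $C_\epsilon$ is the Chernoff information between $N(0,1-\epsilon)$ and $N(0,1+\epsilon)$. At any rate below $C_\epsilon$, the probability is at least a constant power of its value under independence, for every covariance matrix. This is a Šidák-type inequality for non-convex sets, and it holds for exponentially more features than the union bound allows. Above $C_\epsilon$, conditioning on the typical set can erase a direction of unit variance from the design. Every estimator then has unbounded worst-case conditional risk, while the redundancy stays small. As a result, the lasso risk bound of Kawakita and Takeuchi, whose proof treats the columns as independent, is true below the threshold and false above it.

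## I. Introduction

Barron and Cover [1] justified the MDL principle by bounding the risk of a two-stage estimator by the redundancy of its code. Chatterjee and Barron [2] obtained such bounds for lasso with fixed design. Kawakita and Takeuchi [3] reached random design by restricting the design to a typical set. Their risk is conditional on this set, and the price is a term proportional to $\log(1/P^n_\epsilon)$, where $P^n_\epsilon$ is the probability of the set.

For lasso, typicality means that each column of the design lies in a spherical shell. Lemma 2 of [3] bounds $P^n_\epsilon$ by multiplying the probabilities of the $p$ shells. The columns, however, may be arbitrarily correlated. If the shells were balls, the Gaussian correlation inequality [4], which extends Šidák's inequality [5], would justify the product as a lower bound. Shells are not convex. This leads to our question: *are independent features essentially the worst case for the typical set, and if not, what happens to the risk bound?*

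We show that they are the worst case, up to a constant factor in $\log(1/P^n_\epsilon)$, at every rate $(\log p)/n$ below a Chernoff information $C_\epsilon$. To our knowledge, earlier inequalities give such a conclusion only for $p=2$, or up to the strictly smaller rate at which atypical columns first appear. Between the two rates, the expected number of atypical columns is exponentially large, and we assume nothing about their dependence. Above $C_\epsilon$ the product bound fails. We show that the risk bound fails with it, and that no additive term independent of the covariance and the true parameter can repair it.

Section II fixes the setting and Section III reviews earlier bounds. The results are stated in Section IV and proved in Section V. Section VI gives numerical values and Section VII concludes. Standard tools are listed in the Appendix as (T1)–(T4).

## II. Lasso and Its Typical Set

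Let $X$ be an $n\times p$ matrix with independent $N(0,\Sigma)$ rows and columns $X_1,\dots,X_p$. Let $Y=X\theta^*+\mathcal E$, where $\mathcal E\sim N(0,\sigma^2I_n)$ is independent of $X$. Lasso with column normalization is
$$\hat\theta:=\arg\min_\theta\Big\{\frac{\|Y-X\theta\|^2}{2n\sigma^2}+\mu_1\|\theta\|_{w,1}\Big\},\qquad \|\theta\|_{w,1}:=\sum_j\frac{\|X_j\|}{\sqrt n}|\theta_j| .$$
The loss is the single-sample Rényi divergence of order $\lambda\in(0,1)$. By [3, Sec. V-G], it equals
$$d_\lambda(\theta^*,\theta)=\frac1{2(1-\lambda)}\log\Big(1+\frac{\lambda(1-\lambda)}{\sigma^2}(\theta-\theta^*)^T\Sigma(\theta-\theta^*)\Big).\tag{1}$$

Fix $\epsilon\in(0,1)$ and put $a:=1-\epsilon$, $b:=1+\epsilon$. The typical set is
$$A^n_\epsilon:=\{X:\ an\le\|X_j\|^2/\Sigma_{jj}\le bn\ \text{ for all }j\}.$$
We write $P^n_\epsilon(\Sigma)$ for its probability and $E^n_\epsilon$ for expectation conditional on it. The conditional redundancy per sample is
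$$\mathrm{Red}:=E^n_\epsilon\inf_\theta\Big\{\frac{\|Y-X\theta\|^2-\|Y-X\theta^*\|^2}{2n\sigma^2}+\mu_1\|\theta\|_{w,1}+\mu_2\Big\}.$$

Let $J(t):=(t-1-\log t)/2$, and define
$$s:=\frac{b-a}{\log(b/a)},\qquad R_\epsilon:=J(b),\qquad C_\epsilon:=J(b/s)=J(a/s).$$
The logarithmic mean $s$ lies in $(a,1)$, so $C_\epsilon>R_\epsilon$. The distribution $N(0,ab/s)$ has Kullback–Leibler divergence $C_\epsilon$ from both $N(0,a)$ and $N(0,b)$. Hence $C_\epsilon$ is their Chernoff information.

Throughout, $K,K',K_1,c,c',n_0$ and the constants implied by $O(\cdot)$ and $\asymp$ are positive and depend only on $\epsilon$. Since $J(a)>J(b)$, (T1) shows that a single column is atypical with probability
$$\delta_n:=\Pr(\chi^2_n\notin[an,bn])\asymp n^{-1/2}e^{-nR_\epsilon}.\tag{2}$$

## III. Earlier Bounds

Let $\beta\in(0,1)$, $\lambda\in(0,1-\beta]$, and
$$\mu_1\ge\sqrt{\frac{(\lambda+8\sqrt{1-\epsilon^2})\log4p}{4n\beta\sigma^2(1-\epsilon)}},\qquad\mu_2\ge\frac{\log 2}{n\beta}.$$
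Theorem 7 and Lemma 1 of [3] give, for every non-singular $\Sigma$,
$$E^n_\epsilon\,d_\lambda(\theta^*,\hat\theta)\le\mathrm{Red}+\frac1{n\beta}\log\frac1{P^n_\epsilon(\Sigma)}.\tag{3}$$
Nothing below affects (3). Lemma 2 of [3] asserts the *product bound*
$$P^n_\epsilon(\Sigma)\ge(1-2e^{-nR_\epsilon})^p,\tag{4}$$
from which the final risk bound of [3] is deduced:
$$E^n_\epsilon\,d_\lambda(\theta^*,\hat\theta)\le\mathrm{Red}-\frac{p}{n\beta}\log(1-2e^{-nR_\epsilon}).\tag{5}$$
The proof of (4) given there applies to diagonal $\Sigma$.

For general $\Sigma$, the union bound gives $P^n_\epsilon\ge1-p\delta_n$. One can do slightly better. Split $\delta_n=\delta_n^++\delta_n^-$ into its upper and lower tails, and apply [4] to the upper constraints. This gives
$$P^n_\epsilon\ge(1-\delta^+_n)^p-p\delta_n^-.$$
The right side is negative once $p\delta_n$ exceeds a constant multiple of $n$, so both bounds stop at the rate $R_\epsilon$. For $p=2$, the inequality $P^n_\epsilon\ge(1-\delta_n)^2$ is due to Jensen [6]. It was applied to random projections in [7].

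Some restriction on $p$ is unavoidable. If $\Sigma$ is the Gram matrix of unit vectors $u_j$, then $X_j=Gu_j$ for a standard Gaussian matrix $G$. Typicality says that $G/\sqrt n$ is a Johnson–Lindenstrauss map for these vectors. Larsen and Nelson [8] showed that no such linear map need exist when $\log p$ is a large multiple of $n\epsilon^2$. The smallest failure probability of a random map on a single vector was determined in [9], [10]. These results do not say how much Gaussian measure the good maps have when they exist but are rare.

## IV. Main Results

### A. Probability of the Typical Set

Our main theorem compares an arbitrary covariance with the identity, for which $P^n_\epsilon(I_p)=(1-\delta_n)^p$.

**Theorem 1 (product inequality for shells).** *There is a constant $K$ with the following property. If $D:=nC_\epsilon-\log p\ge K$, then every covariance matrix $\Sigma$ with positive diagonal satisfies*
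$$P^n_\epsilon(\Sigma)\ \ge\ \exp\Big(-\frac{Kn}{D}\,p\,\delta_n\Big)\ \ge\ P^n_\epsilon(I_p)^{Kn/D}.$$

In particular, fix $R<C_\epsilon$. For large $n$ and all $p\le e^{nR}$,
$$p\delta_n\le\sup_\Sigma\log\frac1{P^n_\epsilon(\Sigma)}\le\frac{K}{C_\epsilon-R}\,p\delta_n.\tag{6}$$

The idea of the proof is as follows. If $G$ had variance $s$ instead of $1$, both tails would have exponent $C_\epsilon$ and the union bound would suffice. Changing the variance in every direction, however, can cost order $np$ in log-probability, while we can afford only order $p\delta_n$. We therefore change it only along adaptively chosen directions on which many constraints depend. Each such change pays for itself by lowering a potential. In the remaining directions we condition on the upper constraints, and show that this barely disturbs the lower ones.

The device of conditioning until the remaining dependence is weak is borrowed from correlation rounding [11] and stochastic localization [12]. The last step is in the spirit of the Lovász local lemma [13], although no dependency graph is available here.

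The range of $p$ in Theorem 1 is optimal up to a polynomial factor in $n$.

**Theorem 2 (collapse).** *Let $n\ge n_0$, $p\ge n^6e^{nC_\epsilon}$ and $\eta>0$.*

*(i) There is a non-singular $\Sigma$ with $P^n_\epsilon(\Sigma)\le\eta$.*

*(ii) There are a non-singular $\Sigma$ and a vector $\theta$ such that $\theta^T\Sigma\theta=1$ and $E^n_\epsilon\|X\theta\|^2\le\eta$.*

The exponent in (i) can also be obtained by combining [10] with a net argument like that of [8], and we do not claim it as new. The new part is (ii). Unconditionally, $E\|X\theta\|^2=n$. Thus requiring every column to be typical can force a linear combination of the columns almost to vanish.

### B. Risk Bound of Lasso

Below the threshold, the claims of [3] are correct as stated.

**Corollary 1.** *If $\log p\le nC_\epsilon-K'\sqrt n$, then (4) and (5) hold for every non-singular $\Sigma$.*

At a fixed rate $R<C_\epsilon$, (2), (3) and (6) also reduce the last term of (5) by a factor of order $\sqrt n$. Above the threshold, (5) is false, and changing the estimator does not help.

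**Theorem 3.** *Let $n\ge n_0$ and $p\ge n^6e^{nC_\epsilon}$. Fix $\lambda\in(0,1)$ and $\sigma,\mu_1,\mu_2,\tau>0$. There are a non-singular $\Sigma$ and a vector $\theta^\circ$ such that*
$$\mathrm{Red}\le\mu_2+\frac1{8n}\quad\text{for both }\theta^*=\pm\theta^\circ,$$
*whereas every estimator $\check\theta$, even one that knows $\Sigma$, satisfies*
$$\max_{\theta^*=\pm\theta^\circ}E^n_\epsilon\,d_\lambda(\theta^*,\check\theta)\ge\tau .$$

Here $\tau$ is arbitrary while $n$ and $p$ stay fixed.

## V. Proofs of Theorems, Lemmas and Corollary

We write $\gamma_n$ for the standard Gaussian measure on $\mathbb R^n$, and $Z$ for a random vector with this law.

### A. Conditioning on the Upper Constraints

The first lemma bounds the effect of the upper constraints on any single direction.

**Lemma 1.** *Let $H$ be an $n\times k$ standard Gaussian matrix with law $\gamma$. Let $m_j\in\mathbb R^n$ and $u_j\in\mathbb R^k$, $1\le j\le p$, satisfy*
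$$q_j:=\Pr(\|m_j+Hu_j\|^2>bn-1)\le1/4.$$
*Then there is a probability measure $\nu$ such that:*

*(a) $\|m_j+Hu_j\|^2\le bn$ for all $j$, $\nu$-almost surely;*

*(b) $d\nu/d\gamma\le\exp(4\sum_jq_j)$;*

*(c) for every unit vector $v$, the law of $Hv$ under $\nu$ has $\gamma_n$-density at most*
$$\exp\Big(K_0\sum_jq_j\min\{1,n(v^Tu_j)^2\}\Big),\qquad K_0:=3024.$$

*Proof.* Let $\zeta(t)$ equal $1$ for $t\le0$, $(1-t^3)^3$ on $[0,1]$, and $0$ for $t\ge1$. It is $C^2$, non-increasing and log-concave. With $\psi:=-\log\zeta$, we have on $[0,1)$
$$\zeta\psi'=9t^2(1-t^3)^2\le9,\qquad\zeta\psi''=18t(1-t^3)^2+27t^4(1-t^3)\le45.\tag{7}$$
Define
$$f_j(H):=\zeta(\|m_j+Hu_j\|^2-bn+1)\,\zeta(\|m_j-Hu_j\|^2-bn+1).$$
This function is even and log-concave, takes values in $[0,1]$, and has bounded first and second derivatives. It equals $1$ on the symmetric convex set
$$S_j:=\{H:\|m_j\pm Hu_j\|^2\le bn-1\text{ for both signs}\},$$
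and $\gamma(S_j)\ge1-2q_j\ge e^{-4q_j}$. Put $f:=\prod_jf_j$ and $d\nu:=f\,d\gamma/Ef$. Then (a) is clear, and (b) follows from (T2).

For (c), put $\rho_j:=(v^Tu_j)^2$, $\mathcal I:=\{j:n\rho_j\le1\}$ and $g:=\prod_{j\in\mathcal I}f_j$. By (T2),
$$\frac f{Ef}\le\frac g{Eg}\exp\Big(4\sum_{j\notin\mathcal I}q_j\Big).\tag{8}$$
Write $H=H'+zv^T$, where $z:=Hv$ is independent of $H'$, and let $h(z):=E[g\mid z]/Eg$. The function $h$ is even, and it is log-concave by (T3). Hence $h\le h(0)$, and it remains to bound $h(0)$.

Wherever $h(z)>0$, concavity gives
$$\log h(0)\le\log h(z)-z^T\nabla h(z)/h(z).$$
Integrate this against $h\,d\gamma_n$. Apply the logarithmic Sobolev inequality (T3) to the first term and Gaussian integration by parts to the second. With the convention $0/0=0$, we obtain
$$\log h(0)\le\int\Big(\frac{\|\nabla h\|^2}h-\Delta h\Big)d\gamma_n\le\frac1{Eg}E\Big[\frac{\|\nabla_zg\|^2}g-\Delta_zg\Big].\tag{9}$$
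The second step is the conditional Cauchy–Schwarz inequality.

At a zero of $g$, we have $\nabla_zg=0$ and $\Delta_zg\ge0$, so the last integrand is non-positive. Elsewhere it equals
$$g\,\Delta_z(-\log g)=\sum_{j\in\mathcal I}g_{-j}\,f_j\,\Delta_z(-\log f_j),\qquad g_{-j}:=\prod_{i\in\mathcal I\setminus\{j\}}f_i .$$
For $x=m_j\pm Hu_j$,
$$\Delta_z\psi(\|x\|^2-bn+1)=\rho_j(4\|x\|^2\psi''+2n\psi').$$
This vanishes on $S_j$, and $\|x\|^2\le2n$ wherever $f_j>0$. By (7),
$$f_j\,\Delta_z(-\log f_j)\le756\,n\rho_j\mathbf 1_{S_j^c}.$$
By (T2), $E[g_{-j}\mathbf 1_{S_j^c}]\le2q_jEg_{-j}$ and $Eg\ge Eg_{-j}/2$. Thus (9) gives $\log h(0)\le3024\sum_{j\in\mathcal I}n\rho_jq_j$. Together with (8), this proves (c). ∎

### B. Estimates for a Single Column

A partly revealed column has the form $m+\sqrt rZ$, with $m\in\mathbb R^n$ and $r\in[0,1]$. Let $Q:=\|m+\sqrt rZ\|^2$, and put
$$q(m,r):=\Pr(Q>bn-1),\qquad\ell(m,r):=\Pr(Q<an).$$
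With $\alpha:=(1-1/b)/2$ and $\kappa:=\alpha(1-s)/2$, define
$$M(m,r):=Ee^{\alpha(Q-bn)}=(1-2\alpha r)^{-n/2}\exp\Big(\frac{\alpha\|m\|^2}{1-2\alpha r}-\alpha bn\Big),$$
$$\phi(m,r):=n^{-1/2}e^{\kappa n(1-r)}M(m,r).$$
The function $\phi$ is our potential. Note that $\phi(0,1)=n^{-1/2}e^{-nR_\epsilon}\asymp\delta_n$.

**Lemma 2.** *The following hold for all large $n$.*

*(a) $q(m,r)\le K_1\phi(m,r)$, where $K_1\ge1$ is a constant.*

*(b) $q(m,r)\le1/4$ if $\phi(m,r)\le nC_\epsilon$. The same holds if $r\le1/n$ and $\|m\|^2\le bn-17$.*

*(c) $E\phi(m+\sqrt{s\rho}Z,\,r-\rho)\le e^{-\kappa n\rho}\phi(m,r)$ for $0\le\rho\le r$.*

*(d) With $U(x):=\min\{1,(an/\|x\|^2)^{n/2-1}\}$,*
$$\ell(m,r)\le EU(m+\sqrt{sr}Z),\qquad EU(\sqrt sZ)\le(s/a)e^{-nC_\epsilon}.$$

*Proof.* (a) If $r\le1/2$, Markov's inequality gives
$$q\le e^\alpha M\le e^\alpha\sqrt n\,e^{-\kappa n/2}\phi.\tag{10}$$
If $r>1/2$, tilt the law by $e^{\alpha Q}$. The vector $m+\sqrt rZ$ remains Gaussian, with covariance $r'I_n$, where $r':=r/(1-2\alpha r)\ge1/2$. Then $Q$ is $r'\chi^2_{n-1}$ plus an independent variable, so its tilted density is $O(n^{-1/2})$. Writing $\tilde E$ for the tilted expectation,
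$$q=M\,\tilde E\big[e^{-\alpha(Q-bn)}\mathbf 1\{Q>bn-1\}\big]=O(n^{-1/2}M)=O(\phi).$$

(b) Suppose that $\phi\le nC_\epsilon$. If $r\le1/2$, use (10). If $r>1/2$, Markov's inequality with exponent $\alpha/2$ gives
$$q^2\le e^\alpha M\Big(\frac{1-2\alpha r}{(1-\alpha r)^2}\Big)^{n/2}\le e^\alpha C_\epsilon n^{3/2}e^{-n\alpha^2/8},$$
which tends to zero. Under the other hypothesis,
$$E\big|Q-\|m\|^2\big|\le2\sqrt r\|m\|+rn\le4,$$
so $q\le4/16$.

(c) We have $EM(m+\sqrt{s\rho}Z,r-\rho)=M(m,r-(1-s)\rho)$. Since $\partial_r\log M\ge\alpha n$, this is at most $e^{-2\kappa n\rho}M(m,r)$. The other factor of $\phi$ grows by $e^{\kappa n\rho}$.

(d) The function $U$ is the minimum of a constant and a Newtonian kernel, so it is superharmonic. Hence $EU(m+\sqrt tZ)$ is non-increasing in $t$. Since $U=1$ on $\{\|x\|^2\le an\}$, the first claim follows.

Let $y:=an/s$, and let $g_n$ be the density of $\chi^2_n$. Then
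$$\begin{aligned}EU(\sqrt sZ)&=\Pr(\chi_n^2\le y)+\int_y^\infty(y/t)^{n/2-1}g_n(t)\,dt\\&=\Pr(\chi^2_n\le y)+2g_n(y)=\Pr(\chi^2_{n-2}\le y).\end{aligned}$$
Markov's inequality for $\exp(-(s/a-1)\chi^2_{n-2}/2)$ bounds this by $(s/a)e^{-nJ(a/s)}$. ∎

### C. Proof of Theorem 1

*Proof.* The second inequality follows from $1-\delta_n\le e^{-\delta_n}$. For the first, note that $K\le D\le nC_\epsilon$. By choosing $K$ large, we may assume that $n$ and $D$ are large. If $p\delta_n\le1/2$, the union bound gives $P^n_\epsilon\ge e^{-2p\delta_n}$, which suffices. Assume from now on that $p\delta_n>1/2$.

Rescale so that $\Sigma_{jj}=1$. Write $X_j=Gu_j$, where $u_j\in\mathbb R^p$ are unit vectors and $G$ is $n\times p$. Under the true law $P$, the entries of $G$ are independent $N(0,1)$ variables. Under an auxiliary law $P_s$, they are independent $N(0,s)$ variables.

*Step 1: revealing directions.* Suppose that orthonormal vectors $v_1,\dots,v_t$ have been chosen and $z_i:=Gv_i$ have been observed. Let $\mathcal F_t$ be the resulting $\sigma$-field, and put
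$$m_j^t:=\sum_{i\le t}(v_i^Tu_j)z_i,\qquad u_j^t:=u_j-\sum_{i\le t}(v_i^Tu_j)v_i,\qquad r_j^t:=\|u^t_j\|^2.$$
Define the total potential, and the *load* of a unit vector $v$ orthogonal to $v_1,\dots,v_t$, by
$$\Phi_t:=\sum_j\phi(m_j^t,r_j^t),\qquad\Lambda_t(v):=\sum_j\phi(m_j^t,r_j^t)\min\{1,n(v^Tu_j)^2\}.$$
Let $L:=D/(4K_0K_1)$. If some $v$ has load greater than $L$, take such a vector as $v_{t+1}$. The choice can be made measurably because $\Lambda_t$ is continuous. Otherwise stop and set $T:=t$. Clearly $T\le p$. We abbreviate $m_j^T,r_j^T$ to $m_j,r_j$.

Each direction depends only on earlier observations. Hence, under either law and given $\mathcal F_t$, the restriction of $G$ to the unrevealed subspace has its original Gaussian distribution. The likelihood ratio on $\mathcal F_T$ is
$$\frac{dP}{dP_s}\Big|_{\mathcal F_T}=\prod_{t\le T}s^{n/2}e^{(1/s-1)\|z_t\|^2/2}\ge s^{nT/2}.\tag{11}$$

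*Step 2: each step lowers the potential.* Put $c:=1-e^{-\kappa}$, so that $1-e^{-\kappa x}\ge c\min\{1,x\}$ for $x\ge0$. By Lemma 2(c), on $\{T>t\}$,
$$E_s[\Phi_{t+1}\mid\mathcal F_t]\le\Phi_t-c\Lambda_t(v_{t+1})\le\Phi_t-cL.$$
Summing over $t$ gives $E_s[\Phi_T+cLT]\le\Phi_0$.

*Step 3: a good event.* Let $\mathcal G\in\mathcal F_T$ be the event that
$$\Phi_T+cLT\le4\Phi_0,\qquad\sum_j\ell(m_j,r_j)\le e^{-D/2},\qquad\max_j\|m_j\|^2\le bn-17.\tag{12}$$
Under $P_s$, the first condition fails with probability at most $1/4$.

Given $\mathcal F_T$, the $P_s$-law of $Gu_j$ is that of $m_j+\sqrt{sr_j}Z$. By Lemma 2(d),
$$E_s\sum_j\ell(m_j,r_j)\le\sum_jE_sU(Gu_j)\le(s/a)e^{-D}.$$
So the second condition fails with probability at most $(s/a)e^{-D/2}$.

By symmetry, $\|Gu_j\|\ge\|m_j\|$ with conditional probability at least $1/2$. So the third condition fails with probability at most
$$2p\Pr(s\chi_n^2>bn-17)\le2e^{17/(2s)}e^{-D},$$
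where we used Markov's inequality with exponent $(1/s-1/b)/2$. For large $D$, we conclude that $P_s(\mathcal G)\ge1/2$.

*Step 4: the unrevealed directions.* We claim that on $\mathcal G$,
$$P(A^n_\epsilon\mid\mathcal F_T)\ge\tfrac12e^{-4K_1\Phi_T}.\tag{13}$$
If $T=p$, every $r_j$ is zero, and (12) already implies that $X$ is typical.

Otherwise all loads are at most $L$. For each $j$ with $r_j\ge1/n$, this gives
$$\phi(m_j,r_j)\le\Lambda_T(u_j^T/\sqrt{r_j})\le L\le nC_\epsilon,$$
where $u_j^T$ denotes the residual vector at time $T$. For the other $j$, we have the third condition in (12). By Lemma 2(b), $q(m_j,r_j)\le1/4$ for every $j$.

Apply Lemma 1 to the restriction of $G$ to the unrevealed subspace, with offsets $m_j$ and the residual vectors. By Lemma 2(a), the density bound in Lemma 1(c) is at most $e^{K_0K_1L}=e^{D/4}$. Each lower constraint involves only one direction, namely that of its residual vector. Hence
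$$\nu\big(\|X_j\|^2<an\text{ for some }j\big)\le e^{D/4}\sum_j\ell(m_j,r_j)\le e^{-D/4}\le\tfrac12.$$
By Lemma 1(a), $\nu(A^n_\epsilon)\ge1/2$. Lemma 1(b) and Lemma 2(a) now give (13).

*Step 5: conclusion.* Combining (11)–(13),
$$P^n_\epsilon(\Sigma)\ge E_s\big[\mathbf 1_{\mathcal G}\,s^{nT/2}P(A^n_\epsilon\mid\mathcal F_T)\big]\ge\frac14\exp\Big(-16K_1\Phi_0-\frac{2n\log(1/s)}{cL}\Phi_0\Big).$$
Here $\Phi_0\asymp p\delta_n$ and $L\asymp D$. Since $n/D\ge1/C_\epsilon$ and $p\delta_n>1/2$, the right side is at least $\exp(-Knp\delta_n/D)$ for large $K$. ∎

### D. Proof of Corollary 1

*Proof.* The hypothesis gives $D\ge K'\sqrt n$ and $\sqrt n\ge K'/C_\epsilon$. For large $K'$, Theorem 1 applies and $2e^{-nR_\epsilon}<1$. By (2), we also have $Kn\delta_n/D\le2e^{-nR_\epsilon}$. Then (4) follows from $e^{-x}\ge1-x$, and (5) follows from (3). ∎

### E. A Rigid Configuration

The converse rests on a testing argument. A nonzero matrix satisfying the constraints below would distinguish two nearly Gaussian scales better than their Chernoff information permits.

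**Lemma 3.** *Let $n\ge n_0$ and $d:=n^2$. There are a number $V>b$ and unit vectors $y_1,\dots,y_N\in\mathbb R^d$, with $2N+1\le n^6e^{nC_\epsilon}$, that have the following property. Put $t_1:=V/b-1$ and $t_2:=V/a-1$. If $g_0\in\mathbb R^n$ and $B\in\mathbb R^{n\times d}$ satisfy*
$$\|g_0+\sqrt{t_1}By_k\|^2\le Vn\le\|g_0+\sqrt{t_2}By_k\|^2\quad\text{for all }k,\tag{14}$$
*then $B=0$.*

*Proof.* Let $y$ be uniform on the unit sphere of $\mathbb R^d$, and let $\xi$ consist of the first $n$ coordinates of $\sqrt d\,y$. Let $f_t$ be the density of $\sqrt t\,\xi$. Then
$$f_1(x)=\frac{\Gamma(d/2)}{\Gamma((d-n)/2)(\pi d)^{n/2}}\Big(1-\frac{\|x\|^2}d\Big)_+^{(d-n-2)/2}.$$
We use $\Gamma(x+h)\ge(x-1)^h\Gamma(x)$ for $x>1$, $h\ge0$, and $\log(1-x)\ge-x-x^2$ on $[0,1/2]$. For large $n$ and $\|x\|^2\le d/2$, these give
$$f_1(x)\ge\tfrac12e^{-\|x\|^4/(2n^2)}N(x\mid0,I_n).$$
On the ball $\|x\|^2\le n/s$, the definition of $s$ gives $N(x\mid0,I_n/b)\ge N(x\mid0,I_n/a)$. Hence, by (T1),
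$$\int\min\{f_{1/b},f_{1/a}\}\ge\tfrac12e^{-b^2/(2s^2)}\Pr(\chi^2_n\le an/s)\ge3\omega,$$
where $\omega:=c'n^{-1/2}e^{-nC_\epsilon}$. The overlap $\int\min\{f_t,f_{t'}\}$ is a continuous function of $t'/t$, and $t_2/t_1\to b/a$ as $V\to\infty$. Fix $V$ so large that $\int\min\{f_{t_1},f_{t_2}\}\ge2\omega$.

Now take any $g_0$ and any $B\ne0$. By rotation invariance, $By$ has the law of $B'\xi$ for some nonzero $n\times n$ matrix $B'$. The sets
$$\{x:\|g_0+B'x\|^2>Vn\},\qquad\{x:\|g_0+B'x\|^2<Vn\}$$
cover $\mathbb R^n$ up to a null set. Therefore
$$\Pr(\|g_0+\sqrt{t_1}By\|^2>Vn)+\Pr(\|g_0+\sqrt{t_2}By\|^2<Vn)\ge2\omega.$$
One of these two subsets of the sphere has measure at least $\omega$.

Both subsets are positivity sets of polynomials of degree at most two. By (T4), there are
$$N=O\big(d^2\omega^{-1}\log(d/\omega)\big)=O(n^{11/2}e^{nC_\epsilon})$$
points that meet every such set of measure at least $\omega$. For these points, (14) fails whenever $B\neq0$. ∎

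### F. Proof of Theorem 2

*Proof.* Define unit vectors in $\mathbb R^{1+d}$ by
$$u_k(t):=(1,\sqrt t\,y_k)/\sqrt{1+t}.$$
Let $G=[g_0\ B]$ be a standard Gaussian $n\times(1+d)$ matrix. For $0\le h\le(t_2-t_1)/3$, consider the design with the $2N$ columns $Gu_k(t_1+h)$ and $Gu_k(t_2-h)$. Let $A_h$ be the set of $G$ for which this design is typical. Every $G\in A_0$ satisfies (14), and so has $B=0$. Columns can be repeated to bring their number to $p$ without changing typicality.

We first allow singular covariances. Let $e_1$ be the first coordinate vector of $\mathbb R^d$. For (i), take $h=0$ and add the column $Be_1$. It vanishes on $A_0$, so the enlarged design is never typical.

For (ii), note that the $y_k$ span $\mathbb R^d$. Otherwise some $B\ne0$ would annihilate them all and satisfy (14) with $\|g_0\|^2=Vn$. It follows that for each $h$ the $2N$ vectors span $\mathbb R^{1+d}$. By compactness of the range of $h$, the sets $A_h$ are uniformly bounded. Their limit points as $h\to0$ lie in $A_0$, so
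$$\sup_{G\in A_h}\|Be_1\|^2\to0\qquad(h\to0).$$
Fix $h>0$ for which this supremum is at most $\eta/2$. A matrix $[g_0\ 0]$ with $\|g_0\|^2=Vn$ satisfies all the constraints strictly, because $a<V/(1+t)<b$ for $t_1<t<t_2$. Hence $A_h$ has positive probability. Let $\theta$ be a coefficient vector expressing $(0,e_1)$ as a combination of the $2N$ vectors. Then $\theta^T\Sigma\theta=1$ and $X\theta=Be_1$, so $E^n_\epsilon\|X\theta\|^2\le\eta/2$.

Finally, in either construction, replace $X$ by $\sqrt{1-\varrho}\,X+\sqrt\varrho\,W$, where $W$ is an independent standard Gaussian $n\times p$ matrix. The new covariance $(1-\varrho)\Sigma+\varrho I_p$ is non-singular and has unit diagonal. The typical set is bounded. Its boundary has probability zero, since each squared column norm has a density. By bounded convergence, both $P^n_\epsilon$ and $E[\|X\theta\|^2\mathbf 1_{A^n_\epsilon}]$ tend to their original values as $\varrho\to0$. Taking $\varrho$ small and renormalizing $\theta$ proves both claims. ∎

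### G. Proof of Theorem 3

*Proof.* Write $\|\theta\|_\Sigma^2:=\theta^T\Sigma\theta$, and let $t>0$. By Theorem 2(ii) and scaling, there are $\Sigma$ and $\theta^\circ$ with
$$\|\theta^\circ\|_\Sigma=t,\qquad E^n_\epsilon\|X\theta^\circ\|^2\le\sigma^2/4.$$
Taking $\theta=0$ in the definition of the redundancy gives
$$\mathrm{Red}\le\mu_2+\frac{E^n_\epsilon\|X\theta^\circ\|^2}{2n\sigma^2}\le\mu_2+\frac1{8n}.$$

Consider the conditional laws of $(X,Y)$ given $A^n_\epsilon$ under $\theta^*=\theta^\circ$ and $\theta^*=-\theta^\circ$. Their Kullback–Leibler divergence is $2E^n_\epsilon\|X\theta^\circ\|^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Every vector is at $\|\cdot\|_\Sigma$-distance at least $t$ from one of $\pm\theta^\circ$. So for one choice of sign, $\|\check\theta-\theta^*\|_\Sigma\ge t$ with conditional probability at least $1/4$. By (1), the corresponding risk is at least
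$$\frac1{8(1-\lambda)}\log\Big(1+\frac{\lambda(1-\lambda)t^2}{\sigma^2}\Big),$$
which exceeds $\tau$ for large $t$. ∎

## VI. Numerical Values

The two rates are evaluated below from their closed forms.

| $\epsilon$ | $s$ | $R_\epsilon$ (union bound) | $C_\epsilon$ (threshold) |
|---|---|---|---|
| 0.1 | 0.997 | 0.00234 | 0.00252 |
| 0.5 | 0.910 | 0.0473 | 0.0742 |
| 0.9 | 0.611 | 0.129 | 0.487 |

Both rates are asymptotic to $\epsilon^2/4$ as $\epsilon\to0$. As $\epsilon\to1$, $R_\epsilon$ stays bounded while $C_\epsilon$ diverges. The simulations in [3] use $\Sigma=I_p$ and are not affected by Theorems 2 and 3.

## VII. Conclusion

At every rate below $C_\epsilon$, correlation increases $\log(1/P^n_\epsilon)$ by at most a constant factor, and the MDL risk bound (5) holds. Above $C_\epsilon$, the conditioned design can collapse and (5) fails. This failure comes from the conditioning and says nothing against the unconditional performance of lasso. The threshold concerns the validity of (5); its last term is already large at rates above $R_\epsilon$.

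We have not determined the best constant in (6). Whether it can be taken to be $1+o(1)$, so that independent features are asymptotically exactly the worst case, is left open.

## Appendix: Standard Results

**(T1)** [14] For fixed $t>1$, $\Pr(\chi^2_n\ge tn)$ lies between two positive multiples of $n^{-1/2}e^{-nJ(t)}$, with constants depending on $t$. For fixed $0<t<1$, the same holds for $\Pr(\chi^2_n\le tn)$. By Stirling's formula, the density of $\chi^2_n$ is uniformly $O(n^{-1/2})$ for $n\ge2$.

**(T2)** [4] A centered Gaussian measure $\gamma$ satisfies $\gamma(S\cap S')\ge\gamma(S)\gamma(S')$ for symmetric convex sets $S,S'$. Integrating over level sets gives $E[fg]\ge Ef\,Eg$ for bounded even log-concave functions $f,g$.

**(T3)** Marginals of log-concave functions are log-concave [15]. A $C^1$ probability density $h$ with respect to $\gamma_n$ satisfies $\int h\log h\,d\gamma_n\le\frac12\int\|\nabla h\|^2/h\,d\gamma_n$ [16].

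**(T4)** [17], [18] Consider the positivity sets of a $k$-dimensional space of polynomials. They form a class of VC dimension at most $k$. For any Borel probability measure and any $\omega\in(0,1/2)$, some $O((k/\omega)\log(k/\omega))$ points of its support meet every set in the class that has measure at least $\omega$.
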